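# Rest times of a weakly singular Volterra equation and the Hölder exponent $1/(1+\alpha)$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\alpha\in(0,1)$, $A>0$, and let $h$ be a class-$\mathcal K$ function. The solution $V_A$ of
$$V(t)=A-\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}h(|V(s)|)\,\mathrm ds$$
is positive and strictly decreasing. We ask whether it can come to rest, that is, whether $V_A'(t)$ can vanish. For an arbitrary class-$\mathcal K$ function, we prove that the rest times have positive measure for some $A$ if and only if the Stieltjes measure of $h$ charges the set of levels $x>0$ with
$$\int_0^1\frac{\mathrm d\xi}{(h(x+\xi)-h(x))^{1+\alpha}}<\infty .$$
For unbounded $h$ we also find the limit, as $A\to\infty$, of the logarithmic time spent at rest between two levels. In the Hölder scale the threshold is $1/(1+\alpha)$. If $h$ is locally Hölder continuous with this exponent, then $V_A'<0$ on $(0,\infty)$ and $A\mapsto V_A(t)$ is locally bi-Lipschitz. For every smaller exponent there is an explicit $h$ for which every solution is of class $C^1(0,\infty)$ and is at rest on a set of times of density one. For every class-$\mathcal K$ function, the rest times are exactly the times at which $\partial_AV_A(t)=0$.

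## 1. Introduction

The Caputo relaxation problem ${}^C_0D_t^\alpha V=-h(V)$, $V(0)=A>0$, has the integral form
$$V(t)=A-\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}h(|V(s)|)\,\mathrm ds,\qquad t\ge0. \tag{1.1}$$
Here $0<\alpha<1$, and $h$ is of class $\mathcal K$: continuous and strictly increasing on $[0,\infty)$, with $h(0)=0$. Equations of this type go back to the work of Mann and Wolf [8] and Roberts and Mann [10] on nonlinear heat transfer. They also serve as comparison equations in fractional Lyapunov theory.

In the latter setting, Shi and Zhou [12] show that (1.1) has a unique continuous solution $V_A$, which is positive, non-increasing and tends to zero. When $h$ is locally Hölder continuous with exponent $\beta>1-\alpha$, they obtain $V_A\in C^1(0,\infty)$ and $V_A'\le0$.

Is this last inequality strict? For $\alpha=1$ the equation itself gives $V'=-h(V)<0$ as long as $V>0$, however rough $h$ may be. For $\alpha<1$ it prescribes only a weighted average of the past values of $V'$. We show that the solution can then stop away from the equilibrium, and can even be at rest for most of the time.

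A formal computation indicates the relevant exponent. The derivative of $h(V(t))$ at a zero of $V'$ should be a constant multiple of
$$\int_0^t(t-s)^{-1-\alpha}|V'(s)|\,\mathrm ds .$$
If this integral is finite, then $h(V)$ moves at a finite non-zero speed. If in addition $h(x+\xi)-h(x)\asymp\xi^\beta$ at the level $x=V(t)$, then $V(t-r)-x\asymp r^{1/\beta}$. This is compatible with finiteness of the integral precisely when $\beta<1/(1+\alpha)$. Since $1/(1+\alpha)>1-\alpha$, the transition lies inside the range where solutions are continuously differentiable.

The closest earlier results concern more regular nonlinearities. Feng, Li, Liu and Xu [3] determine the sign of $V'$ for differentiable $h$ from the linear Volterra equation satisfied by $V'$, whose coefficient is $h'(V)$. Separation of solutions with different initial values is proved in [1, 4], and Diethelm and Tuan [2] give quantitative lower bounds under a Lipschitz condition. These arguments rely on a bounded coefficient in a linearized equation, which a Hölder function does not provide. The approximation used in [12] covers all class-$\mathcal K$ functions, but only the weak inequality survives the passage to the limit.

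Integral tests of Osgood type are known for Abel equations through the work of Gripenberg [5] and Mydlarczyk [9]. They decide whether a solution can leave a zero of the nonlinearity, and their critical power is $1$. Our question concerns levels where $h>0$. It is closer in spirit to Vázquez's integral test for the strong maximum principle [13].

In Section 3 we fix a level $x>0$. Theorem 3.1 provides a critical initial value $A_*(x)\in[x,\infty]$. Solutions starting above $A_*(x)$ rest at $x$, and those starting between $x$ and $A_*(x)$ do not. When $h(x+\xi)-h(x)\asymp\xi^\beta$ as $\xi\to0^+$, there are three regimes.

| exponent | solutions with $A>x$ that rest at $x$ |
|---|---|
| $\beta\le1-\alpha$ | all |
| $1-\alpha<\beta<1/(1+\alpha)$ | those with $A$ large, but not those with $A$ near $x$ |
| $\beta\ge1/(1+\alpha)$ | none |

Theorem 3.2 shows that $V_A'(t)=0$ if and only if $\partial_AV_A(t)=0$. As a consequence, strict negativity of $V_A'$ and locally Lipschitz recovery of $A$ from $V_A(t)$ hold for all class-$\mathcal K$ functions that are locally Hölder of exponent $1/(1+\alpha)$ (Theorem 3.3). We also show that the hypothesis $\beta>1-\alpha$ in the $C^1$ theorem of [12] cannot be relaxed to $\beta=1-\alpha$ (Remark 3.2).

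In Section 4 we measure the set of rest times. Theorem 4.1, our main result, gives the necessary and sufficient condition stated in the abstract, with no hypothesis on $h$ beyond class $\mathcal K$. Theorem 4.2 applies it to self-similar $h$. The rest times then have density one if the dimension of the measure $\mathrm dh$ is below $1/(1+\alpha)$, and measure zero otherwise. Theorem 4.3 deduces that the Hölder threshold is sharp.

The proofs use an equation for the inverse function of $V_A$, a single-crossing comparison argument, and a differential inequality for truncations of the integral displayed above. Section 2 develops the first two tools. The third opens Section 3.

## 2. Preliminaries

Throughout, $\alpha\in(0,1)$ and $h$ is of class $\mathcal K$. We write $I^\alpha$ for the Riemann–Liouville integral, $|E|$ for Lebesgue measure, and $\nu$ for the Stieltjes measure of $h$. Put
$$H:=\Gamma(1-\alpha)h,\qquad \kappa:=\Gamma(1+\alpha)\Gamma(1-\alpha)>1 .$$

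**Lemma 2.1** ([12, Theorems 4.1, 4.2 and 4.4]). *For each $A>0$, equation (1.1) has exactly one continuous solution $V_A$. It is positive, non-increasing, and tends to $0$ at infinity. If $h$ is locally Hölder continuous on $(0,\infty)$ with an exponent greater than $1-\alpha$, then $V_A\in C^1(0,\infty)$.*

We set $V_A(t)=A$ for $t<0$, and omit the subscript when $A$ is fixed. The function $g:=h(V)$ is continuous and non-increasing, so $\mu:=-\mathrm dg$ is a positive measure on $[0,\infty)$ without atoms.

**Definition 2.1.** A time $t>0$ is a *rest time* if $V_A$ is differentiable at $t$ and $V_A'(t)=0$. We then say that $V_A$ *rests at the level* $V_A(t)$. The set of rest times is denoted by $Z_A$.

**Lemma 2.2.** *The function $V$ is strictly decreasing on $[0,\infty)$, and*
$$V(s)-V(t)\le\frac{g(s)}{\Gamma(1+\alpha)}(t^\alpha-s^\alpha),\qquad0\le s\le t. \tag{2.1}$$
*Let $T=T_A:(0,A]\to[0,\infty)$ be its inverse. For $0<x<A$ and $t>0$,*
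$$H(x)=\int_x^A\big(T(x)-T(z)\big)^{-\alpha}\,\mathrm dz, \tag{2.2}$$
$$H(V(t))=\alpha\int_{-\infty}^t\frac{V(s)-V(t)}{(t-s)^{1+\alpha}}\,\mathrm ds, \tag{2.3}$$
$$A-x\le H(x)T(x)^\alpha\le\kappa(A-x). \tag{2.4}$$

**Proof.** Estimate (2.1) appears in [12]. To obtain it, write
$$\Gamma(\alpha)(V(s)-V(t))=\int_0^s\big[(t-r)^{\alpha-1}-(s-r)^{\alpha-1}\big]g(r)\,\mathrm dr+\int_s^t(t-r)^{\alpha-1}g(r)\,\mathrm dr,$$
and note that replacing $g(r)$ by $g(s)$ can only increase each integral.

Thus $V$ is locally absolutely continuous, with $0\le-V'(t)\le Ct^{\alpha-1}$ almost everywhere. Applying $I^{1-\alpha}$ to (1.1) and differentiating gives
$$H(V(t))=\int_0^t(t-s)^{-\alpha}(-V'(s))\,\mathrm ds .$$
Both sides are continuous on $(0,\infty)$, so this holds for every $t>0$. If $V$ were constant on an interval $[t_1,t_2]\subset(0,\infty)$, the right side would be strictly decreasing there, because $V(t_1)<A$. The left side would be constant. Hence $V$ is strictly decreasing.

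The substitution $z=V(s)$ gives (2.2), and Fubini's theorem gives (2.3). The first inequality in (2.4) follows from (2.2). The second follows from $A-x=(I^\alpha g)(T(x))\ge h(x)T(x)^\alpha/\Gamma(1+\alpha)$. $\square$

Whenever a time $t>0$ and its level $x=V(t)$ are fixed, we use the following notation for $0\le r\le t$ and $\xi\ge0$:
$$X(r):=V(t-r)-x,\qquad \omega(\xi):=H(x+\xi)-H(x),$$
$$G(r):=\omega(X(r)),\qquad L(r):=\int_r^t\rho^{-1-\alpha}\,\mathrm dX(\rho).$$
The value $L(0)\in(0,\infty]$ is also written
$$\Lambda_A(x):=\int_x^A\big(T_A(x)-T_A(z)\big)^{-1-\alpha}\,\mathrm dz .$$
By (2.2),
$$H(x)+G(r)=\int_r^t(\rho-r)^{-\alpha}\,\mathrm dX(\rho),\qquad0\le r<t. \tag{2.5}$$
Subtract the case $r=0$ and use $(\rho-r)^{-\alpha}-\rho^{-\alpha}\ge\alpha r\rho^{-1-\alpha}$. This yields
$$\alpha rL(r)\le G(r)+\int_0^r\rho^{-\alpha}\,\mathrm dX(\rho),\qquad 0<r<t. \tag{2.6}$$

**Lemma 2.3.** *At every $t>0$ the function $V$ has a finite left derivative $-u(t)=-u_A(t)$. The function $u\ge0$ is upper semicontinuous, and*
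$$\Gamma(\alpha)\Gamma(1-\alpha)u(t)=H(x)t^{\alpha-1}-(1-\alpha)\int_0^tG(\rho)\rho^{\alpha-2}\,\mathrm d\rho. \tag{2.7}$$
*Moreover, the following statements hold.*

*(i) $t\in Z_A$ if and only if $u(t)=0$. In that case there is a constant $C$ such that*
$$\frac{X(r)}r\le C\int_0^rG(\rho)\rho^{\alpha-2}\,\mathrm d\rho+Cr,\qquad0<r\le t/2. \tag{2.8}$$

*(ii) If $u(t)>0$, then $V$ is differentiable at $t$ if and only if $h(x)-h(x-\xi)=o(\xi^{1-\alpha})$ as $\xi\to0^+$.*

**Proof. Step 1.** We compute the left derivative. Inserting $g(s)=h(A)-\mu[0,s]$ in (1.1) gives
$$\Gamma(1+\alpha)(A-V(t))=h(A)t^\alpha-\int(t-s)_+^\alpha\,\mathrm d\mu(s). \tag{2.9}$$
With $q_r(\rho):=\big(\rho^\alpha-(\rho-r)_+^\alpha\big)/r$, it follows that
$$\Gamma(1+\alpha)\frac{X(r)}r=h(A)q_r(t)-\int_{[0,t)}q_r(t-s)\,\mathrm d\mu(s). \tag{2.10}$$
We have $0\le q_r(\rho)\le\rho^{\alpha-1}$, and $q_r(\rho)\to\alpha\rho^{\alpha-1}$ as $r\to0$. Since $X\ge0$, Fatou's lemma shows that $(t-s)^{\alpha-1}$ is $\mu$-integrable on $[0,t)$. By dominated convergence, $X(r)/r\to u(t)$, where
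$$\Gamma(\alpha)u(t)=h(A)t^{\alpha-1}-\int_{[0,t)}(t-s)^{\alpha-1}\,\mathrm d\mu(s). \tag{2.11}$$
The integral is lower semicontinuous in $t$, again by Fatou's lemma. Fubini's theorem turns (2.11) into (2.7).

**Step 2.** We prove (i). Clearly $u=0$ on $Z_A$. If $u(t)=0$, upper semicontinuity gives $V(t)-V(t+r)=\int_t^{t+r}u(s)\,\mathrm ds=o(r)$, so $t\in Z_A$.

Next, $q_r(\rho)\ge\alpha\rho^{\alpha-1}$ for $\rho\ge\alpha r$, and $q_r(t)=\alpha t^{\alpha-1}+O(r)$. Subtracting $\alpha$ times (2.11) from (2.10), we get
$$\frac{X(r)}r\le Cr+C\int_0^{\alpha r}\rho^{\alpha-1}\,\mathrm dG(\rho).$$
For $\rho\le\alpha r$ one has $\rho^{\alpha-1}\le C\int_\rho^r\sigma^{\alpha-2}\,\mathrm d\sigma$. Fubini's theorem now gives (2.8).

**Step 3.** We prove (ii). By (2.9) and dominated convergence,
$$\frac{V(t)-V(t+r)}r=u(t)+o(1)-\frac1{r\,\Gamma(1+\alpha)}\int_{[t,t+r]}(t+r-s)^\alpha\,\mathrm d\mu(s).$$
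The integral lies between $(r/2)^\alpha\mu[t,t+r/2]$ and $r^\alpha\mu[t,t+r]$. Hence $V$ is differentiable at $t$ if and only if $h(x)-h(V(t+r))=o(r^{1-\alpha})$.

The condition in (ii) implies this, because $V$ is Lipschitz near $t$. Conversely, if $V$ is differentiable at $t$, then $x-V(t+r)\sim u(t)r$, and the condition in (ii) follows. $\square$

The next lemma says that a solution starting higher passes each level more slowly. Its proof uses the variation-diminishing argument familiar from total positivity [7].

**Lemma 2.4.** *Let $0<A<B$. Then $T_B-T_A$ is positive and strictly decreasing on $(0,A]$. Moreover,*
$$u_B(T_B(x))\le u_A(T_A(x))\quad(0<x<A),\qquad 0<V_B-V_A\le B-A. \tag{2.12}$$

**Proof. Step 1.** Put $\Delta:=T_B-T_A$, so that $\Delta(A)>0$. We claim that $\Delta(x)>\Delta(A)$ for $x<A$. Otherwise $\Delta$ attains its minimum over $[x,A]$ at some $y<A$. Then $T_B(y)-T_B(z)\le T_A(y)-T_A(z)$ for $z\in[y,A]$. Applying (2.2) to both solutions gives $H(y)>H(y)$, which is absurd.

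**Step 2.** For $\tau\ge0$ let $w(t):=V_B(t+\tau)-V_A(t)$, $t\in\mathbb R$. By (2.3), for $t>0$,
$$\int_{-\infty}^t\frac{w(s)-w(t)}{(t-s)^{1+\alpha}}\,\mathrm ds\quad\text{has the same sign as }w(t), \tag{2.13}$$
and the two vanish together.

Fix $x_0<A$ and take $\tau=\Delta(x_0)$, so that $w(T_A(x_0))=0$. By Step 1, $s_0:=\Delta(A)-\tau<0$. Let $t_1$ be the first positive zero of $w$. Then $w>0$ on $(-\infty,s_0)$ and $w<0$ on $(s_0,t_1)$.

For $t>t_1$, the function $\eta(s):=\big((t_1-s)/(t-s)\big)^{1+\alpha}$ is strictly decreasing on $(-\infty,t_1)$. The integral in (2.13) vanishes at $t_1$, so
$$\int_{-\infty}^{t_1}\frac{w(s)}{(t-s)^{1+\alpha}}\,\mathrm ds=\int_{-\infty}^{t_1}\frac{w(s)\big(\eta(s)-\eta(s_0)\big)}{(t_1-s)^{1+\alpha}}\,\mathrm ds>0 .$$
Suppose that $w(t_2)\le0$ for some $t_2>t_1$. Then $w$ attains its minimum over $[t_1,t_2]$ at some $t>t_1$, and $w(t)\le0$. By the last display, the integral in (2.13) is positive at this $t$, a contradiction.

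Thus $w>0$ on $(t_1,\infty)$, and $t_1=T_A(x_0)$. For $x<x_0$ we obtain $V_B(T_A(x)+\tau)>x$, that is, $\Delta(x)>\Delta(x_0)$.

**Step 3.** The first part of (2.12) now follows from
$$u_A(T_A(x))=\lim_{z\downarrow x}\frac{z-x}{T_A(x)-T_A(z)} .$$
Positivity of $\Delta$ gives $V_B>V_A$. Finally take $\tau=0$, so that $w=B-A$ on $(-\infty,0]$. If $w(t_2)>B-A$ for some $t_2$, then (2.13) fails at a maximum point of $w$ on $[0,t_2]$. $\square$

**Lemma 2.5.** *Fix $x>0$.*

*(i) For every $y>x$, $T_A(x)-T_A(y)\to\infty$ as $A\to\infty$.*

*(ii) Suppose that $h$ is unbounded. For every $\varepsilon\in(0,1)$ there is $y>x$ such that $T_A(y)\le\varepsilon T_A(x)$ for all $A>y$. Moreover, $H(x)T_A(x)^\alpha/A\to1$ as $A\to\infty$.*

**Proof.** Put $m_A:=h(y)T_A(y)^{\alpha-1}/\Gamma(\alpha)$. By (2.4), $m_A\to0$. By (2.1), $T_A(x)-T_A(z)\ge(z-x)/m_A$ for $x\le z\le y$. This proves (i).

For (ii), choose $y$ with $\kappa H(x)\le\varepsilon^\alpha H(y)$. Then (2.4) gives $T_A(y)\le\varepsilon T_A(x)$. Splitting (2.2) at $y$, we find
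$$H(x)\le\frac{m_A^\alpha\,y^{1-\alpha}}{1-\alpha}+\frac A{(1-\varepsilon)^\alpha T_A(x)^\alpha}.$$
Let $A\to\infty$ and then $\varepsilon\to0$. Together with the lower bound in (2.4), this gives the limit. $\square$

## 3. Rest at a prescribed level and separation of solutions

The behaviour at a level $x>0$ is described by the two integrals
$$J(x):=\int_0^1\frac{\mathrm d\xi}{(h(x+\xi)-h(x))^{1+\alpha}},\qquad D(x):=\int_0^1\frac{h(x+\xi)-h(x)}{\xi^{2-\alpha}}\,\mathrm d\xi .$$
We introduce the Borel set
$$S:=\{x>0:\ J(x)<\infty\}.$$
The following lemma connects $J(x)$, which depends only on $h$, with $\Lambda_A(x)=L(0)$, which depends on the solution.

**Lemma 3.1.** *Let $t>0$ and $x=V(t)$.*

*(i) There is a constant $C_\alpha$, depending only on $\alpha$, such that for $0<r\le(1-\alpha)t$,*
$$L(0)^{-\alpha}\ge L(r)^{-\alpha}-C_\alpha\int_0^{X(r)}\omega(\xi)^{-1-\alpha}\,\mathrm d\xi, \tag{3.1}$$
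*with the convention $\infty^{-\alpha}=0$.*

*(ii) If $L(0)<\infty$, then $t\in Z_A$, $x\in S$, and $G(r)/r\to\alpha L(0)$ as $r\to0^+$.*

*(iii) If $t\in Z_A$ and $G(r)=O(r)$ as $r\to0^+$, then $L(0)<\infty$.*

**Proof. Step 1.** Integrate (2.5) over $r\in(0,R)$, where $R\le t$, and use $H(x)=\int_0^t\rho^{-\alpha}\,\mathrm dX$. The result is
$$\int_0^RG(r)\,\mathrm dr=R^2\int_0^tk(R/\rho)\,\rho^{-1-\alpha}\,\mathrm dX(\rho), \tag{3.2}$$
where
$$k(\sigma):=\frac1{\sigma^2}\left[\frac{1-(1-\sigma)_+^{1-\alpha}}{1-\alpha}-\sigma\right].$$
The function $k$ is bounded on $(0,\infty)$, with $k(0^+)=\alpha/2$, and $k(\sigma)\le0$ for $\sigma\ge1/(1-\alpha)$.

Take $R=r/(1-\alpha)$. Since $G$ is increasing, the left side of (3.2) is at least $\alpha R\,G(r)$. The right side is at most $\|k\|_\infty R^2L(r)$. Therefore
$$\omega(X(r))=G(r)\le C_0\,rL(r),\qquad C_0:=\frac{\|k\|_\infty}{\alpha(1-\alpha)} .$$
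The function $L$ is positive and locally absolutely continuous on $(0,t)$. For almost every $r\le(1-\alpha)t$ we thus have
$$(L^{-\alpha})'(r)=\alpha\,(rL(r))^{-1-\alpha}X'(r)\le\alpha C_0^{1+\alpha}\,\omega(X(r))^{-1-\alpha}X'(r).$$
Integration proves (i).

**Step 2.** Let $L(0)<\infty$. Then $X(r)\le r^{1+\alpha}L(0)$, so $u(t)=0$ and $t\in Z_A$. Dominated convergence in (3.2) gives
$$R^{-2}\int_0^RG(r)\,\mathrm dr\longrightarrow\frac\alpha2L(0)\qquad(R\to0^+).$$
The value $G(r)$ lies between the averages of $G$ over $[(1-\varepsilon)r,r]$ and $[r,(1+\varepsilon)r]$. Letting $r\to0$ and then $\varepsilon\to0$ gives $G(r)/r\to\alpha L(0)$.

This limit is positive, so $G(\rho)\ge c\rho$ on $(0,t]$ for some $c>0$. Hence
$$\int_0^{A-x}\omega(\xi)^{-1-\alpha}\,\mathrm d\xi=\int_0^tG^{-1-\alpha}\,\mathrm dX\le c^{-1-\alpha}L(0)<\infty,$$
and $x\in S$. This proves (ii).

**Step 3.** Under the hypotheses of (iii), estimate (2.8) gives $X(r)=O(r^{1+\alpha})$. An integration by parts yields $\int_0^r\rho^{-\alpha}\,\mathrm dX=O(r)$. By (2.6), $L(r)$ stays bounded as $r\to0$. $\square$

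**Theorem 3.1.** *Let $h$ be a class-$\mathcal K$ function and $x>0$. There is $A_*(x)\in[x,\infty]$ such that $V_A$ rests at $x$ when $A>A_*(x)$, and does not rest at $x$ when $x<A<A_*(x)$. It has the following properties.*

*(i) $A_*(x)=x$ if and only if $D(x)=\infty$.*

*(ii) If $J(x)<\infty$, then $\Lambda_A(x)<\infty$ for all large $A$. In particular, $A_*(x)<\infty$.*

*(iii) Suppose that $h(x+\xi)-h(x)\le\Omega(\xi)$ for $0<\xi\le\delta$, where $\Omega(\xi)/\xi^\gamma$ is non-decreasing for some $\gamma>1-\alpha$ and*
$$\int_0^\delta\Omega(\xi)^{-1-\alpha}\,\mathrm d\xi=\infty .$$
*Then $A_*(x)=\infty$.*

**Proof.** The existence of $A_*(x)$ follows from (2.12) and Lemma 2.3(i). Below, $t=T_A(x)$.

**Step 1.** We prove (i). Suppose that $u_A(t)>0$ for some $A>x$. Then $X(\rho)\ge c\rho$ for small $\rho$, so $G(\rho)\ge\omega(c\rho)$. The integral in (2.7) is finite, and hence $D(x)<\infty$.

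Conversely, suppose that $D(x)<\infty$, and let $A\downarrow x$. Then $t\to0$ by (2.4). By (2.1), $X(\rho)\le m\rho$ on $[0,t]$, where $m:=h(A)t^{\alpha-1}/\Gamma(1+\alpha)$. Since $m\to\infty$ and $mt\to0$,
$$\int_0^tG(\rho)\rho^{\alpha-2}\,\mathrm d\rho\le m^{1-\alpha}\int_0^{mt}\omega(\xi)\xi^{\alpha-2}\,\mathrm d\xi=o(t^{\alpha-1}).$$
By (2.7), $u_A(t)>0$ for $A$ close to $x$.

**Step 2.** We prove (ii). For $A>x+1$ put
$$r_A:=\min\{T_A(x)-T_A(x+1),\ (1-\alpha)T_A(x)\}.$$
Then $X(r_A)\le1$, and $r_A\to\infty$ by Lemma 2.5(i). The case $r=0$ of (2.5) gives $L(r_A)\le H(x)/r_A$. Therefore (3.1) yields
$$\Lambda_A(x)^{-\alpha}\ge\Big(\frac{r_A}{H(x)}\Big)^\alpha-\frac{C_\alpha J(x)}{\Gamma(1-\alpha)^{1+\alpha}} .$$
The right side is positive for large $A$. Lemma 3.1(ii) then shows that $V_A$ rests at $x$.

**Step 3.** We prove (iii). Suppose that some $V_A$ rests at $x$. For small $r>0$ put
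$$Y:=X(r),\qquad m:=\sup_{0<\rho\le r}\frac{X(\rho)}\rho\in(0,\infty).$$
The constants below do not depend on $r$. For $\rho\le r$, the hypothesis on $\Omega$ gives
$$G(\rho)\le C\,\Omega(Y)\min\{m\rho/Y,1\}^\gamma .$$
Insert this in (2.8), whose right side is increasing in $r$. Since $\gamma>1-\alpha$, we obtain
$$m\le C\,\Omega(Y)\int_0^\infty\min\{m\rho/Y,1\}^\gamma\rho^{\alpha-2}\,\mathrm d\rho+Cr\le C\,\Omega(Y)\Big(\frac mY\Big)^{1-\alpha}+Cr .$$
Multiplication by $(Y/m)^{1-\alpha}\le r^{1-\alpha}$ gives $m^\alpha Y^{1-\alpha}\le C\Omega(Y)+Cr^{2-\alpha}$. On the other hand,
$$\int_0^r\rho^{-\alpha}\,\mathrm dX\le m^\alpha\int_0^rX^{-\alpha}\,\mathrm dX=\frac{m^\alpha Y^{1-\alpha}}{1-\alpha}.$$
Hence (2.6) implies $rL(r)\le C\Omega(X(r))+Cr^{2-\alpha}$.

Since $L(r)\ge L(t/2)>0$, the last term can be absorbed for small $r$. Thus $rL(r)\le C\Omega(X(r))$ on some interval $(0,r_0]$, and
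$$\int_0^{X(r_0)}\Omega(\xi)^{-1-\alpha}\,\mathrm d\xi\le C\int_0^{r_0}(rL(r))^{-1-\alpha}\,\mathrm dX(r)\le\frac C\alpha L(r_0)^{-\alpha}<\infty .$$
This contradicts the hypothesis. $\square$

**Remark 3.1.** The table in the introduction follows from (i)–(iii). More generally, suppose that $(h(x+\xi)-h(x))/\xi^\gamma$ is non-decreasing for small $\xi>0$, for some $\gamma>1-\alpha$. Then some solution rests at $x$ if and only if $J(x)<\infty$.

This pointwise equivalence fails for general $h$. If the increment equals $\xi$ along one sequence tending to zero and $\xi^{1-\alpha}$ along another, then $J(x)=D(x)=\infty$, and every solution with $A>x$ rests at $x$. Theorem 4.1 will show that levels outside $S$ contribute only a null set of rest times.

**Remark 3.2.** Let $h(z)=1-(1-z)^{1-\alpha}$ on $[0,1]$ and $h(z)=z$ for $z\ge1$. This class-$\mathcal K$ function is locally Hölder of exponent $1-\alpha$. By Theorem 3.1(iii), $u_A(T_A(1))>0$ for all $A>1$. By Lemma 2.3(ii), none of these solutions is differentiable at $T_A(1)$. The exponent in [12, Theorem 4.4] is therefore optimal.

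We turn to the dependence on the initial value.

**Theorem 3.2.** *Let $h$ be a class-$\mathcal K$ function, $A_0>0$ and $t>0$. Then $t\in Z_{A_0}$ if and only if the map $A\mapsto V_A(t)$ is differentiable at $A_0$ with derivative zero.*

**Proof. Step 1.** Let $0<x<A<B$ with $\varepsilon:=B-A\le x/4$. We claim that
$$\frac{T_A(x)}{\alpha\kappa B}\le\frac{T_B(x)-T_A(x)}{B-A}\le\frac{2\,T_A(x/4)}x. \tag{3.3}$$

Define $\lambda>1$ by $\lambda^{-\alpha}=1-\varepsilon/(\kappa B)$. The function $T_B-\lambda T_A$ is positive at $A$. If it were non-positive at $x$, it would attain its minimum over $[x,A]$ at some $y<A$. Then $T_B(y)-T_B(z)\le\lambda(T_A(y)-T_A(z))$ for $z\in[y,A]$. By (2.2) and (2.4),
$$H(y)>\lambda^{-\alpha}H(y)+\varepsilon T_B(y)^{-\alpha}\ge\Big(\lambda^{-\alpha}+\frac\varepsilon{\kappa B}\Big)H(y)=H(y),$$
which is impossible. So $T_B(x)>\lambda T_A(x)$. Since $\lambda-1\ge\varepsilon/(\alpha\kappa B)$, the lower bound follows.

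By (2.12), $T_B(y)\le T_A(y-\varepsilon)$ for $y\in[x/2,x]$. Since $T_B-T_A$ is decreasing,
$$\frac x2\big(T_B(x)-T_A(x)\big)\le\int_{x/2}^x\big(T_A(y-\varepsilon)-T_A(y)\big)\,\mathrm dy\le\varepsilon\,T_A(x/4).$$
This proves (3.3).

**Step 2.** Let $A\ne B$ be close to $A_0$. By (2.12), $x:=V_B(t)$ is close to $x_0:=V_{A_0}(t)\in(0,A_0)$. Put $s:=T_A(x)$, so that $t-s=T_B(x)-T_A(x)$. By (3.3) and (2.4), there are constants $c,C>0$, independent of $A$ and $B$, such that
$$\frac{V_B(t)-V_A(t)}{B-A}=\frac{V_A(s)-V_A(t)}{t-s}\cdot\frac{t-s}{B-A},\qquad c\le\frac{t-s}{B-A}\le C. \tag{3.4}$$
Take $A=A_0$ and let $B\to A_0$. If $t\in Z_{A_0}$, the left side tends to zero. Conversely, if the left side tends to zero as $B\downarrow A_0$, then $u_{A_0}(t)=0$, and $t\in Z_{A_0}$ by Lemma 2.3(i). $\square$

**Theorem 3.3.** *Let $h$ be a class-$\mathcal K$ function that is locally Hölder continuous on $(0,\infty)$ with exponent $1/(1+\alpha)$. Then every $V_A$ belongs to $C^1(0,\infty)$ and satisfies $V_A'(t)<0$ for all $t>0$. Moreover, for every $t>0$ and $A_0>0$ there is $c>0$ such that*
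$$c(B-A)\le V_B(t)-V_A(t)\le B-A$$
*for all $A<B$ in a neighbourhood of $A_0$.*

**Proof.** Since $1/(1+\alpha)>1-\alpha$, Lemma 2.1 gives $V_A\in C^1(0,\infty)$. Theorem 3.1(iii) applies at every level with $\Omega(\xi)=C\xi^{1/(1+\alpha)}$. Hence $V_A'<0$.

Let $x_0=V_{A_0}(t)$. By (2.12) and the continuity of $u_{A_0+1}$, there is $c_1>0$ such that
$$u_A(T_A(z))\ge u_{A_0+1}(T_{A_0+1}(z))\ge c_1$$
for $A$ near $A_0$ and $z$ near $x_0$. The first factor on the right of (3.4) is therefore at least $c_1$, which gives the lower bound. The upper bound is part of (2.12). $\square$

## 4. Time spent at rest under class $\mathcal K$ only, and sharpness of the exponent

When rest times are counted by Lebesgue measure, the integral $J$ gives an exact answer for every class-$\mathcal K$ function.

**Theorem 4.1.** *Let $h$ be a class-$\mathcal K$ function.*

*(i) If $\nu(S)=0$, then $|Z_A|=0$ for every $A>0$. If $\nu(S)>0$, then $|Z_A|>0$ for all sufficiently large $A$.*

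*(ii) Let $0<x_1<x_2<A$, and let $Q_A:=[T_A(x_2),T_A(x_1)]$ be the time interval on which $x_1\le V_A\le x_2$. Then*
$$\alpha\int_{Z_A\cap Q_A}\frac{\mathrm dt}t\le\int_{S\cap[x_1,x_2]}\frac{\mathrm d\nu}h .$$

*(iii) If $h$ is unbounded, then as $A\to\infty$,*
$$\alpha\int_{Z_A\cap Q_A}\frac{\mathrm dt}t\longrightarrow\int_{S\cap[x_1,x_2]}\frac{\mathrm d\nu}h,\qquad\alpha\int_{Q_A}\frac{\mathrm dt}t\longrightarrow\int_{[x_1,x_2]}\frac{\mathrm d\nu}h=\log\frac{h(x_2)}{h(x_1)} .$$

**Proof. Step 1.** We derive an identity for the time at rest. Consider the Borel set
$$Z_A^*:=\{t>0:\ \Lambda_A(V_A(t))<\infty\}.$$
Lemma 3.1(ii) gives $Z_A^*\subset Z_A$. The monotone function $g$ has a finite derivative almost everywhere, so Lemma 3.1(iii) gives $|Z_A\setminus Z_A^*|=0$.

By Lemma 3.1(ii), at every $t\in Z_A^*$ the function $g$ has the finite left derivative $-\alpha\Lambda_A(V_A(t))/\Gamma(1-\alpha)$. By de la Vallée Poussin's theorem [11, Chapter IV, §9], the singular part of $\mu=-\mathrm dg$ is concentrated on the set where $g'=-\infty$. Consequently,
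$$\mathrm d\mu=\frac{\alpha\,\Lambda_A(V_A(t))}{\Gamma(1-\alpha)}\,\mathrm dt\qquad\text{on }Z_A^* .$$
The map $V_A$ carries $\mu$ to the restriction of $\nu$ to $(0,A]$. Hence
$$\alpha\int_{Z_A\cap Q_A}\frac{\mathrm dt}t=\int_{[x_1,x_2]}\theta_A\,\frac{\mathrm d\nu}h,\qquad\theta_A(x):=\frac{H(x)}{T_A(x)\Lambda_A(x)}, \tag{4.1}$$
where $\theta_A(x)=0$ if $\Lambda_A(x)=\infty$.

**Step 2.** We prove (i) and (ii). By (2.2), $T_A(x)\Lambda_A(x)\ge H(x)$, so $0\le\theta_A\le1$. By Lemma 3.1(ii), $\theta_A$ vanishes outside $S$. This proves (ii). Letting $x_1\downarrow0$ and $x_2\uparrow A$ gives the first assertion of (i).

If $\nu(S)>0$, choose $x_1,x_2$ with $\nu(S\cap[x_1,x_2])>0$. For each $x\in S$, Theorem 3.1(ii) gives $\theta_A(x)>0$ for all large $A$. By dominated convergence,
$$\nu\{x\in[x_1,x_2]:\theta_A(x)>0\}\longrightarrow\nu(S\cap[x_1,x_2])>0 .$$
So (4.1) is positive for all large $A$.

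**Step 3.** We prove (iii). The second limit follows from Lemma 2.5(ii). For the first, by (4.1) and dominated convergence, it suffices to show that $\theta_A(x)\to1$ for each $x\in S$.

Fix $x\in S$ and $\varepsilon\in(0,\alpha)$, and take $y$ from Lemma 2.5(ii). Put $t=T_A(x)$ and $r=(1-\alpha)t$. Then $t\to\infty$ as $A\to\infty$, and
$$X(r)\le X((1-\varepsilon)t)\le y .$$
Split the integral defining $L(r)$ at $(1-\varepsilon)t$. Using $\int_0^t\rho^{-\alpha}\,\mathrm dX=H(x)$, we obtain
$$tL(r)\le\frac{t\,y}{r^{1+\alpha}}+\frac{H(x)}{1-\varepsilon}=\frac{H(x)}{1-\varepsilon}+o(1).$$
Multiplying (3.1) by $t^{-\alpha}$ gives
$$\big(t\Lambda_A(x)\big)^{-\alpha}\ge(tL(r))^{-\alpha}-C_\alpha t^{-\alpha}\int_0^y\omega(\xi)^{-1-\alpha}\,\mathrm d\xi .$$
The last integral is finite and does not depend on $A$. Therefore $\liminf_{A\to\infty}\theta_A(x)\ge1-\varepsilon$. Since $\varepsilon$ is arbitrary and $\theta_A\le1$, the proof is complete. $\square$

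We now compute $\nu(S)$ for self-similar functions. Let $N\ge2$, and let $(a_1,\dots,a_N)$ and $(p_1,\dots,p_N)$ be probability vectors with positive entries. Put
$$\phi_i(x):=a_1+\dots+a_{i-1}+a_ix .$$
Give each *cylinder* $\phi_{i_1}\circ\dots\circ\phi_{i_n}([0,1])$ the mass $p_{i_1}\cdots p_{i_n}$. This defines a probability measure on $[0,1]$ with full support and no atoms. Its distribution function satisfies
$$h(a_1x)=p_1h(x), \tag{4.2}$$
and this relation extends it to an unbounded class-$\mathcal K$ function on $[0,\infty)$. The dimension of the measure is
$$d_h:=\frac{\sum_ip_i\log p_i}{\sum_ip_i\log a_i}.$$

**Theorem 4.2.** *Let $h$ be the self-similar function just defined, and let $A>0$ be arbitrary.*

*(i) If $d_h\ge1/(1+\alpha)$, then $|Z_A|=0$.*

*(ii) If $d_h<1/(1+\alpha)$, then $Z_A$ has density one:*
$$\lim_{\tau\to\infty}\frac{|Z_A\cap[0,\tau]|}\tau=1 .$$

**Proof.** By (4.2), the set $S$ and the class of $\nu$-null sets are invariant under multiplication by $a_1^{\pm1}$. It is therefore enough to examine $S\cap(0,1)$.

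Choose $x\in(0,1)$ at random with law $\nu$. Its digits $i_1,i_2,\dots$ are independent with law $(p_i)$. Let $\ell_n$, $P_n$ and $e_n$ be the length, mass and right endpoint of the cylinder of generation $n$ containing $x$. Then
$$M_n:=\log\big(\ell_nP_n^{-1-\alpha}\big)$$
is a random walk with bounded steps of mean $\big(1-(1+\alpha)d_h\big)\sum_ip_i\log a_i$. The probabilistic facts used below can be found in [6].

**Step 1.** Suppose that $d_h\ge1/(1+\alpha)$. The mean is non-negative, so almost surely $M_n\ge0$ infinitely often. For positive mean this follows from the strong law. A walk of mean zero either vanishes identically or oscillates.

By the conditional Borel–Cantelli lemma, almost surely there are infinitely many $n$ with $M_n\ge0$ and $i_{n+1}=1$. For these $n$ we have $e_n-x\ge(1-a_1)\ell_n$, and hence
$$\int_x^{e_n}\frac{\mathrm dz}{(h(z)-h(x))^{1+\alpha}}\ge(1-a_1)\ell_nP_n^{-1-\alpha}\ge1-a_1 .$$
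Since $e_n\to x$, this forces $J(x)=\infty$. Thus $\nu(S)=0$, and (i) follows from Theorem 4.1(i).

**Step 2.** Suppose that $d_h<1/(1+\alpha)$. Then $M_n/n$ converges almost surely to a negative number. The variable $(h(e_n)-h(x))/P_n$ is uniformly distributed on $[0,1]$. By the Borel–Cantelli lemma, almost surely it exceeds $n^{-2}$ for all large $n$. For such $n$,
$$\int_{e_n}^{e_{n-1}}\frac{\mathrm dz}{(h(z)-h(x))^{1+\alpha}}\le\ell_{n-1}\Big(\frac{n^2}{P_n}\Big)^{1+\alpha}\le\frac{n^4\exp(M_n)}{\min_ia_i}.$$
The right side is summable, so $J(x)<\infty$ almost surely. Thus $\nu((0,\infty)\setminus S)=0$.

**Step 3.** We pass from large initial values to large times. Let $\lambda:=(a_1/p_1)^{1/\alpha}$. By (4.2) and uniqueness,
$$V_{Aa_1^{-n}}(t)=a_1^{-n}V_A(\lambda^nt).$$
For large $n$ put $t_n:=T_A(a_1^n)$. Apply Theorem 4.1(iii) with $[x_1,x_2]=[a_1,1]$ to the initial values $Aa_1^{-n}$. The measure $\mathrm dt/t$ is invariant under dilations, so Step 2 gives
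$$\int_{[t_n,t_{n+1}]\setminus Z_A}\frac{\mathrm dt}t\longrightarrow0,\qquad\frac{t_{n+1}}{t_n}\longrightarrow p_1^{-1/\alpha}\in(1,\infty).$$
It follows that $|[t_n,t_{n+1}]\setminus Z_A|=o(t_{n+1}-t_n)$. Summation gives $|[0,t_{n+1}]\setminus Z_A|=o(t_{n+1})=o(t_n)$, which proves (ii). $\square$

**Theorem 4.3.** *For every $\beta\in(0,1/(1+\alpha))$ there is a class-$\mathcal K$ function $h$, Hölder continuous with exponent $\beta$ on bounded intervals, with the following property. For every $A>0$, the solution $V_A$ is strictly decreasing and belongs to $C^1(0,\infty)$, and*
$$V_A'(t)=0,\qquad\partial_AV_A(t)=0$$
*for all $t$ in a set of density one. In particular, the exponent in Theorem 3.3 cannot be lowered, either for the strict sign of $V_A'$ or for the separation estimate.*

**Proof.** Increasing $\beta$ if necessary, we may assume that $1-\alpha<\beta<1/(1+\alpha)$. Take $N=3$ and
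$$a_1=a_3=2^{-1/\beta},\quad a_2=1-2a_1,\qquad p_1=p_3=\frac{1-\varepsilon}2,\quad p_2=\varepsilon .$$
As $\varepsilon\to0$ we have $d_h\to\beta$. Fix $\varepsilon>0$ so small that $d_h<1/(1+\alpha)$ and $\varepsilon\le a_2^\beta$. Then $p_i\le a_i^\beta$ for all $i$, so a cylinder of length $\ell$ has mass at most $\ell^\beta$.

For $0<r<1$, the maximal cylinders of length at most $r$ tile $[0,1]$, and each is longer than $r\min_ia_i$. An interval of length $r$ meets a bounded number of them, so its mass is at most $Cr^\beta$. Thus $h$ is $\beta$-Hölder on $[0,1]$, and by (4.2) on every bounded interval.

Lemma 2.1 gives $V_A\in C^1(0,\infty)$, and Lemma 2.2 gives strict monotonicity. The remaining assertions follow from Theorems 4.2(ii) and 3.2. $\square$

**Remark 4.1.** The solutions in Theorem 4.3 still obey the decay law $h(V_A(t))\sim At^{-\alpha}/\Gamma(1-\alpha)$ of [12, Theorem 4.5], although their entire descent takes place on a set of times of density zero. For the same $h$, the ordinary equation $V'=-h(V)$ has $V'<0$ and $\partial_AV=h(V)/h(A)>0$ as long as $V>0$.
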